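\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\al{\alpha}
\def\be{\beta}
\def\de{\delta}
\def\ep{\varepsilon}
\def\ka{\varkappa}
\def\E{\mathbf{E}}
\def\EE{\mathcal{E}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{Diffusive limits of Nash equilibria in the botnet defense game with immediate execution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the exact symmetric stationary Markov equilibria of the $N$-player botnet defense game
with long-run average cost. Decisions are executed immediately, the attack level is constant, and
contagion depends on the defense of the target only. If the stationary mean-field game determines
a unique level of infection, all equilibria concentrate there as $N\to\infty$, with no monotonicity
assumption. Otherwise a different kind of limit can appear. For an explicit open set of parameters
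of the model with one defense system and a common recovery rate, there are three stationary
mean-field solutions, but the limiting equilibrium costs form exactly a point and an interval.
Every interior point of the interval is the limiting cost of equilibria in which the fraction of
infected computers diffuses, on the time scale $N$, through levels that solve no stationary
mean-field problem. We find its law in closed form.
\end{abstract}

{\bf Mathematics Subject Classification (2020)}: 91A15, 91A16, 49N80, 60J27

\section{Introduction}

The owner of a computer threatened by a botnet weighs the price of a defense system against a risk
of infection that depends on what all other owners do. Kolokoltsov and Bensoussan \cite{KB} modeled
this by a mean-field game (MFG). They found its pure stationary solutions for fast execution of
decisions and showed that two stable solutions can coexist. They ended by asking whether a
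population of $N$ players remains close to these solutions when $N$ and the time are large.
Their formulation concerns players who respond myopically to the current state. Here we study the
question for fully rational players, that is, for the exact Nash equilibria that the MFG is
meant to approximate.

We work with symmetric stationary Markov equilibria for the average cost. Throughout, execution is
immediate, the effort of the attacker is constant, and the rate of contagion does not depend on the
defense of the infecting computer. For any finite number of defense regimes, one of which is the safest,
we prove that a limiting stationary law of the infected fraction has atoms only at MFG solutions.
Between two consecutive solutions it either vanishes or has a positive density, and it has no
other mass. So uniqueness for the MFG implies convergence of all equilibria.

Our main result is that the densities do occur. Take the two regimes of \cite{KB} with a common
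recovery rate, in the range where two stable solutions coexist, and assume the open condition
\eqref{eqH} below. We construct a one-parameter family of limits with densities, and we determine
the set of limiting costs exactly. In these equilibria the infected fraction obeys no law of large
numbers in the long run. It follows a diffusion on the time scale $N$, although the game has no common noise.

The mechanism is as follows. One more infection shifts the infected fraction by $1/N$. Where the
population has no drift, the shift is remembered for a time of order $N$, and so it costs every
player an amount of order one. An owner therefore buys protection that a negligible player would
refuse, and this extra protection is what cancels the drift.

Mean-field games go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC};
see \cite{GMS}, \cite{CD} for finite state spaces. On a finite horizon, the convergence of feedback
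equilibria is proved in \cite{CDLL}, \cite{BC}, \cite{CP} through the master equation, and in \cite{La}
towards weak solutions. Two-state games without uniqueness are analyzed in \cite{CDFP}, \cite{HL}, \cite{BZ}.
For the average cost, convergence is known for players observing only their own state
\cite{LL}, \cite{Fe}, \cite{ABC}, and for open-loop equilibria under displacement monotonicity \cite{TZ}.
Cohen and Zell \cite{CZ} construct approximate Markov equilibria from the MFG.
Myopic adjustment is studied in \cite{Ne}, and turnpikes for an extension of the botnet model in \cite{KM}.

Closest to this paper are two examples of non-convergence. Cardaliaguet and Rainer \cite{CR} obtain
an interval of limiting average costs from strategies with memory. Doncel, Gast and Gaujal \cite{DGG}
use Markov strategies in a game where a single deviation shows in the population state and is
punished. For exact Markov equilibria with average cost, the convergence problem is
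stated as open in \cite{CR} and \cite{CZ}. Our strategies have no memory, and all our rates are bounded
away from zero, so that no state reveals a deviation.

Section \ref{secmodel} describes the game and its stationary MFG. Section \ref{secHJB} estimates the
solutions to the $N$-player HJB system, and Section \ref{secdist} derives the form of all possible
limits. Equilibria with prescribed limits are constructed in Section \ref{secconstr}.
The theorems are assembled in Section \ref{secmain}, and the last section lists what remains open.

\section{The model}
\label{secmodel}

Each of $N$ computers is susceptible ($S$) or infected ($I$). At every moment its owner chooses one
of $d$ regimes of defense, and the choice takes effect at once (the case $\lambda=\infty$ of \cite{KB}).
In regime $j$ she pays the fee $k_j\in[0,1]$ per unit of time. If infected, she also loses $k_I=1$
per unit of time and recovers at the rate $q_j>0$. If susceptible, she is infected at the rate
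\[
\al_j(y)=b_j+\be_j y,\qquad b_j,\be_j>0,
\]
where $y$ is the infected fraction and $b_j$ is the rate of successful direct attacks. We assume
that regime $1$ is the safest: $\al_1<\al_j$ on $[0,1]$ for $j>1$. Mixed choices are allowed, the fees
and the rates then being averaged.

By a {\it strategy} we mean a rule, common to all players, that prescribes a mixed choice as a function
of the player's own state and of the total number $n$ of infected computers. It yields an infection rate
$a_n$ and a running cost $\ell^S_n\in[0,1]$ for the susceptible, and a recovery rate $r_n$ and a running cost
$\ell^I_n\in[1,2]$ for the infected. The number $n$ evolves with the generator
\[
Lg_n=(N-n)a_n(g_{n+1}-g_n)+nr_n(g_{n-1}-g_n).
\]
Put $y_n=n/N$. The drift of the infected fraction $Y^N(t)$ and the mean running cost are
\[
f_n=(1-y_n)a_n-y_nr_n,\qquad \ell_n=(1-y_n)\ell^S_n+y_n\ell^I_n .
\]
Let $\pi^N=\sum\pi_n\de_{y_n}$ be the stationary law of $Y^N$. Each player has the long-run average cost
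$\mu^N=\sum\pi_n\ell_n$.

A strategy is an {\it equilibrium} if no player can lower her average cost by any deviation,
including those that depend on the past. A pair $(\pi,\mu)$ is a {\it Nash limit} if, along some sequence
$N\to\infty$, there are equilibria with $\pi^N\to\pi$ weakly and $\mu^N\to\mu$.

To write down the MFG, let
\[
H_S(y,h)=\min_j(k_j+\al_j(y)h),\qquad H_I(h)=1+\min_j(k_j-q_jh).
\]
For a frozen $y$, the stationary HJB equation for the difference $h$ of the values of $I$ and $S$ is
\begin{equation}
\label{eqMFG}
\mu=H_S(y,h)=H_I(h).
\end{equation}
The function $F=H_S-H_I$ increases in $h$ with a slope bounded away from zero, and $F(y,0)=-1$.
Hence \eqref{eqMFG} has a unique solution $h^\circ(y)>0$, $\mu^\circ(y)$, which is Lipschitz in $y$.
As $H_S$ increases strictly in $y$ for $h>0$, so does $\mu^\circ$.
We call $y$ a {\it stationary MFG solution}, and write $y\in\EE$, if some mixed choices attaining the minima in
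\eqref{eqMFG} have rates with $(1-y)a=yr$. The set $\EE$ is a compact subset of $(0,1)$.

The {\it basic model} has two regimes, $D$ (defended, fee $\ka>0$) and $U$ (unprotected, no fee), with a
common recovery rate $q$. As in \cite{KB}, their infection rates are denoted by
$\al(y)=b_D+\be_Dy$ and $\be(y)=b_U+\be_Uy$, so that $\al<\be$. The infected do not buy the defense in
equilibrium, so we take $\ell^I_n=1$. A strategy is then a sequence $a_n\in[\al(y_n),\be(y_n)]$, and
\[
\ell^S_n=\theta(y_n)(\be(y_n)-a_n),\qquad \theta=\frac{\ka}{\be-\al}.
\]
We shall need the functions
\[
f_D=(1-y)\al-qy,\qquad f_U=(1-y)\be-qy,\qquad G=(q+\be)\theta-1,
\]
\[
\bar a=\frac{qy}{1-y},\qquad P=\frac{G}{q+\bar a}=\frac{(1-y)G}{q},\qquad \bar\ell=y+\theta f_U .
\]
Here $\bar a$ is the infection rate that gives zero drift, and $\bar\ell$ is the corresponding mean cost.
The drifts $f_D,f_U$ have unique zeros $y_D<y_U$ in $(0,1)$, both simple.
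Since $G=F(y,\theta)$, the defense is strictly optimal in \eqref{eqMFG} where $G<0$, and strictly
suboptimal where $G>0$. We call the basic model {\it bistable} if
\begin{equation}
\label{eqbi}
G(y_D)<0<G(y_U).
\end{equation}
This is the range where \cite{KB} finds two stable solutions. The linear fractional function $G$ then has
$G'>0$ and one zero $y_*$, which is a third, mixed solution. Thus $\EE=\{y_D,y_*,y_U\}$, with the costs
\[
\mu_D=y_D+\ka(1-y_D)\ <\ \mu_*=1-q\theta(y_*)\ <\ \mu_U=y_U .
\]
At these three points $\bar\ell=\mu^\circ$.

For the construction of diffusive limits we shall also assume that
\begin{equation}
\label{eqH}
\be_D<\be_U,\qquad f_D<v<f_U\ \text{ on } [0,y_*],\qquad\text{where } v=G/\theta' .
\end{equation}
The motion $\dot y=v(y)$ keeps a negligible player indifferent between $D$ and $U$.
So \eqref{eqH} says that the population can rise from $0$ towards $y_*$ while staying indifferent.

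\begin{remark}
\label{remex}
Conditions \eqref{eqbi}, \eqref{eqH} define an open set of parameters of the basic model. It contains
$q=4$, $\al=1+3y$, $\be=4+4y$, $\ka=7/20$. Indeed, here $y_D=1/3$, $y_*=1/2$, $y_U=(\sqrt5-1)/2$ and
$v=\frac47(1-2y)(3+y)$. The functions $7(v-f_D)=5-6y+13y^2$ and $7(f_U-v)=16-8y-20y^2$ are positive on $[0,1/2]$.
\end{remark}

Below $N$ is large, and $c,C$ are positive constants independent of $N$. We write $\theta_n,\be_n,G_n,\dots$
for the values at $y_n$, and $\Delta g_n=g_{n+1}-g_n$. Terms with a zero coefficient are to be omitted.

\section{Analysis of the stationary HJB system}
\label{secHJB}

Fix a strategy and write $\mu=\mu^N$. Let $S_n$ and $I_n$ be the relative values of a susceptible and of an
infected player when $n$ computers in total are infected. Put
\[
h_n=I_{n+1}-S_n,\qquad s_n=S_{n+1}-S_n,\qquad i_n=I_{n+2}-I_{n+1}.
\]
The number $\mu$ and, up to a common constant, the values are the unique solution to the system
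\begin{align}
\mu&=\ell^S_n+a_nh_n+(N-1-n)a_ns_n-nr_ns_{n-1}, \label{eqS}\\
\mu&=\ell^I_{n+1}-r_{n+1}h_n+(N-1-n)a_{n+1}i_n-nr_{n+1}i_{n-1}, \label{eqI}
\end{align}
where $0\le n\le N-1$. A deviating player controls a finite chain that is irreducible under each of her
stationary policies. In such a problem a policy is optimal if and only if it minimizes the Hamiltonian of its own
relative values at every state (see \cite{GH}). So the strategy is an equilibrium if and only if, for all $n$,
\begin{equation}
\label{eqBR}
\ell^S_n+a_nh_n=H_S(y_n,h_n),\qquad \ell^I_{n+1}-r_{n+1}h_n=H_I(h_n).
\end{equation}
In the basic model this means that $a_n=\al_n$ if $h_n>\theta_n$, and $a_n=\be_n$ if $h_n<\theta_n$.
The vector $h$ depends continuously on the strategy, so equilibria exist by Kakutani's theorem.
For the same reason one can prescribe the choices for some $n$ and satisfy \eqref{eqBR} for all other $n$.

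The system splits in the variables
\[
\eta_n=I_n-S_n,\qquad W_n=y_nI_n+(1-y_n)S_n,\qquad p_n=W_{n+1}-W_n .
\]
Here $\eta_n$ compares two members of one population, while $p_n$ is the loss per head caused by one more infection.
Take the difference and the weighted mean of \eqref{eqI} at $n-1$ and \eqref{eqS} at $n$. This gives the equivalent system
\begin{align}
(a_n+r_n)\eta_n-L'\eta_n&=\ell^I_n-\ell^S_n, && 1\le n\le N-1, \label{eqeta}\\
(N-n)a_np_n-nr_np_{n-1}&=\mu-\ell_n, && 0\le n\le N, \label{eqp}
\end{align}
where $L'g_n=(N-1-n)a_n\Delta g_n-(n-1)r_n\Delta g_{n-1}$. By the definitions,
\begin{equation}
\label{eqrel}
\begin{aligned}
h_n&=\eta_{n+1}+s_n=\eta_n+i_{n-1}=p_n+(1-y_{n+1})\eta_{n+1}+y_n\eta_n,\\
p_n&=(1-y_{n+1})s_n+y_ni_{n-1}+h_n/N .
\end{aligned}
\end{equation}
The maximum principle for \eqref{eqeta} gives $0\le\eta_n\le C$ for every strategy.
By detailed balance, \eqref{eqp} integrates to
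\begin{equation}
\label{eqJ}
J_n:=\sum_{m\le n}\pi_m(\mu-\ell_m)=\pi_n(N-n)a_np_n=\pi_{n+1}(n+1)r_{n+1}p_n,
\end{equation}
with $J_{-1}=J_N=0$.

\begin{prop}
\label{propp}
In every equilibrium $0\le p_n\le C$. In the basic model, the upper bound also holds if for some $n$
condition \eqref{eqBR} is replaced by $a_n=\al_n$.
\end{prop}

\begin{proof}
Suppose that the largest of the numbers $S_n-S_m$ and $I_{n+1}-I_{m+1}$ with $n<m$ is positive.
If it is $S_n-S_m$, then $S$ has a local maximum at $n$ and a local minimum at $m$, and $h_n\le h_m$.
By \eqref{eqS},
\[
H_S(y_n,h_n)\ge\mu\ge H_S(y_m,h_m).
\]
Since $\mu>\min k_j=H_S(y_n,0)$, we have $h_n>0$. This contradicts the strict monotonicity of $H_S$.
If the largest number is $I_{n+1}-I_{m+1}$, then \eqref{eqI} gives $H_I(h_n)\ge\mu\ge H_I(h_m)$. So
$h_n\le h_m$, and $S_n-S_m$ is also the largest, which was just excluded.
Hence $s_n,i_n\ge0$, and \eqref{eqrel} gives $h_n\ge0$ and $p_n\ge0$.

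Choose $Q$ so large that $h_n>Q$ in \eqref{eqBR} forces $a_n=\al_1(y_n)$ and $r_{n+1}=\max q_j$.
Let $[n',n'']$ be a maximal interval on which $p_n>Q$. Since $h_n\ge p_n$, on this interval
\[
\frac{\pi_{n+1}}{\pi_n}=\frac{(N-n)\al_1(y_n)}{(n+1)\max q_j},
\]
and this ratio decreases in $n$ once $N\ge\be_1/b_1$.
If it is at least $1$ at $n$, then $N-n\ge cN$ and $\pi_{n'}\le\dots\le\pi_n$. Using $p_{n'-1}\le Q$, we get
\[
J_n\le J_{n'-1}+2N\pi_n\le CN\pi_n .
\]
Otherwise $n+1\ge cN$ and $\pi_{n+1}\ge\dots\ge\pi_{n''+1}$, so that
$J_n\le J_{n''+1}+2N\pi_{n+1}\le CN\pi_{n+1}$. In both cases \eqref{eqJ} gives $p_n\le C$.
\end{proof}

\section{Analysis of the stationary distributions}
\label{secdist}

Write $\langle g\rangle=\sum\pi_ng_n$. Detailed balance gives, for every sequence $g$,
\begin{equation}
\label{eqparts}
\langle fg\rangle=-\langle(1-y)a\,\Delta g\rangle .
\end{equation}
The operator $L'$ is symmetric for the weights $\omega_n=\pi_ny_n(1-y_n)$. Multiplying \eqref{eqeta} by
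$\omega_n\eta_n$ and summing, we get
\begin{equation}
\label{eqenergy}
\sum_n\omega_n(N-1-n)a_n(\Delta\eta_n)^2\le C .
\end{equation}
Let $\phi\ge0$ and $g$ be Lipschitz functions of $y$, with $\phi$ compactly supported in $(0,1)$.
By \eqref{eqenergy}, $\langle\phi|\Delta\eta|\rangle=O(N^{-1/2})$. For $\tilde\phi=\phi/(y(1-y))$ we have
$\Delta(\tilde\phi(\eta-g))=\tilde\phi\Delta\eta+O(1/N)$. So summation by parts and \eqref{eqenergy} yield
\begin{equation}
\label{eqenergy1}
\langle\phi\,(\eta-g)L'\eta\rangle\le CN^{-1/2}.
\end{equation}

Now let $(\pi,\mu)$ be a Nash limit. Under the stationary law, the vector
$(y_n,a_n,r_n,\ell^S_n,\ell^I_n,\eta_n,p_n,p_{n-1})$ is bounded by Proposition \ref{propp}
(entries undefined at $n=0,N$ are copied from the neighboring index). Along a subsequence it converges in law to a
random vector $(y,a,r,\ell^S,\ell^I,\eta,p,p')$, where $y$ has the law $\pi$. Define $f$ and $\ell$ from this vector as before, and put
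\[
J(z)=\E[(\mu-\ell)\mathbf 1_{y\le z}],\qquad\text{so that } J(1)=0 .
\]
Applying \eqref{eqparts} to Lipschitz functions of $y$ gives $\E[f|y]=0$. As $f>0$ near $y=0$ and $f<0$ near $y=1$,
the support of $\pi$ is compact in $(0,1)$. Thus $\Delta\eta_n$ and $\Delta\eta_{n-1}$ tend to zero in probability.
Passing to the limit in \eqref{eqBR}, \eqref{eqp} and \eqref{eqrel}, we find that almost surely
\begin{equation}
\label{eqlim1}
\begin{gathered}
\ell^S+a(\eta+p)=H_S(y,\eta+p),\qquad \ell^I-r(\eta+p')=H_I(\eta+p'),\\
(1-y)ap=yrp'.
\end{gathered}
\end{equation}
From \eqref{eqparts} with $g=\phi\eta$, from \eqref{eqenergy1} and from \eqref{eqJ} we obtain, respectively,
\begin{gather}
\E[f|y]=\E[f\eta|y]=0, \label{eqlim2}\\
\E\big[(\eta-g(y))\big((a+r)\eta-\ell^I+\ell^S\big)\,\big|\,y\big]\le0, \label{eqlim3}\\
\E[(1-y)ap\,|\,y]\,\pi(dy)=J(y)\,dy. \label{eqlim4}
\end{gather}

By \eqref{eqlim1}, $p'\le Cp$ and $(a+r)\eta-\ell^I+\ell^S=F(y,\eta)+O(p)$. Also
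$(\eta-h^\circ)F(y,\eta)\ge c(\eta-h^\circ)^2$. So \eqref{eqlim3} with $g=h^\circ$ gives
\begin{equation}
\label{eqZ}
\E[Z|y]\le C\,\E[p|y],\qquad Z=(\eta-h^\circ(y))^2+p+p' .
\end{equation}

Call a component of $(0,1)\setminus\EE$ a {\it gap}. For $y$ in a gap, the drifts produced by the choices optimal in
\eqref{eqMFG} form an interval that misses $0$. This interval is upper semicontinuous in $y$, so its sign is constant on the gap.
Let the sign be positive, the other case being symmetric. By \eqref{eqlim1} and compactness, for each compact
subset of the gap there is an $\ep>0$ such that $Z\le\ep$ implies $f\ge\ep$. Thus $f\ge\ep-CZ$ there, and
\eqref{eqlim2}, \eqref{eqZ} give $\E[p|y]\ge c$.

Since also $p\le C$, equation \eqref{eqlim4} shows that $\pi$ has a density $\rho$ on the gap, with
$cJ\le\rho\le CJ$ locally. Then locally $|J'|\le2\rho\le CJ$. So $J$ is either identically zero or everywhere
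positive on the gap. On the two outer gaps it is zero, since it vanishes near $0$ and $1$.

At an atom of $\pi$, \eqref{eqlim4} and \eqref{eqZ} give $Z=0$. Then $\ell=\mu^\circ(y)-h^\circ(y)f$ by \eqref{eqlim1}, so the jump of $J$ is
$(\mu-\mu^\circ(y))\pi\{y\}$. If $\EE$ is finite and carries all of $\pi$, then $J=0$ on all gaps and these
jumps vanish. As $\mu^\circ$ is strictly increasing, there is only one atom. We have obtained the following.

\begin{prop}
\label{propgap}
Let $(\pi,\mu)$ be a Nash limit. On each gap, $\pi$ either vanishes or has a density locally bounded away from
$0$ and $\infty$. It vanishes on the two outer gaps. If $\EE$ is finite and $\pi(\EE)=1$, then $\pi=\de_y$ and $\mu=\mu^\circ(y)$ for some $y\in\EE$.
\end{prop}

In the bistable basic model more can be said. There $f=(1-y)(a-\bar a)$ and $\ell=\bar\ell-\theta f$, so
\begin{equation}
\label{eqJlim}
J(z)=\int_{[0,z]}(\mu-\bar\ell)\,d\pi .
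\end{equation}
Moreover,
\[
(a+q)\eta-1+\ell^S=(a+q)(\eta-\theta+P)-(a-\bar a)P .
\]
Insert this in \eqref{eqlim3} with $g=\theta-P$. The last term contributes nothing by \eqref{eqlim2}, so $\eta=\theta-P$ almost surely.
Hence \eqref{eqlim1} becomes
\begin{equation}
\label{eqthreshold}
a=\al\ \text{ if } p>P(y),\qquad a=\be\ \text{ if } p<P(y).
\end{equation}
On $(y_D,y_*)$ we have $P<0\le p$, so $f=f_D<0$. By \eqref{eqlim2}, this interval has no mass.

Let $y\in(y_*,y_U)$, where $P>0$ and $\al<\bar a<\be$. For continuous $\psi$, detailed balance gives in the limit
\[
\E[a\psi(y,p)-\bar a\psi(y,p')\,|\,y]=0,\qquad p'=ap/\bar a .
\]
Take $\psi=(p_--p)_+$ with $p_-=\al P/\bar a$. The integrand is $(ap_--ap)_+-(\al P-ap)_+$.
It vanishes for $p\ge P$. For $p<P$ we have $a=\be$, so it is nonnegative, and it is positive if $p<p_-$. Hence $p\ge p_-$.
Next take $\psi=(p-p_+)_+$ with $p_+=\be P/\bar a$. The integrand $(ap-ap_+)_+-(ap-\be P)_+$ vanishes for $p\le P$.
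For $p>P$ we have $a=\al$, so it is nonnegative, and it is positive if $p>p_+$. Hence $p\le p_+$.
Together with \eqref{eqthreshold}, this gives $\al P\le ap\le\be P$. By \eqref{eqlim4},
\begin{equation}
\label{eqdens}
\frac{J}{(1-y)\be P}\le\rho\le\frac{J}{(1-y)\al P}\qquad\text{on }(y_*,y_U).
\end{equation}

Suppose that $J>0$ on this interval. Since $\rho$ is integrable and $P$ has a simple zero at $y_*$, we have $J(y_*)=J(y_*+)=0$.
With the increasing function $\nu=\be/(\be+q)$ one can write $\bar\ell=\nu+G(\nu-y)$, where $\nu\ge y$ for $y\le y_U$.
So $\bar\ell>\mu_*$ on $(y_*,y_U)$, and $J$ can become positive only if $\mu>\mu_*$. Then
\[
0=J(y_*)=(\mu-\mu_D)\pi\{y_D\}+(\mu-\mu_*)\pi\{y_*\}
\]
excludes atoms at $y_D$ and $y_*$. Finally, \eqref{eqdens} gives $|J'|\le CJ$ on a left neighborhood of $y_U$. Therefore
$(\mu_U-\mu)\pi\{y_U\}=J(y_U-)>0$. This proves the next statement.

\begin{prop}
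\label{propbi}
In the bistable basic model, a Nash limit either equals $(\de_y,\mu^\circ(y))$ with $y\in\EE$, or has
$\mu_*<\mu<\mu_U$. In the second case $\pi$ consists of a positive density on $(y_*,y_U)$ satisfying
\eqref{eqJlim}, \eqref{eqdens}, and of an atom at $y_U$ of mass $J(y_U-)/(\mu_U-\mu)>0$.
\end{prop}

\section{Construction of equilibria}
\label{secconstr}

In this section the model is basic and bistable. We have
\[
\frac{\pi_{m+1}}{\pi_m}=1+\frac{f_m-q/N}{qy_{m+1}} .
\]
Suppose that, on an interval of indices with an endpoint $n$, the drift $f_m$ points towards $n$ and $|f_m|\ge c|y_m-y_n|$.
Multiplying the ratios, we get on this interval
\begin{equation}
\label{eqgauss}
\pi_m\le C\pi_ne^{-c(m-n)^2/N},\qquad \sum_m\pi_m\le C\sqrt N\,\pi_n .
\end{equation}
We begin with the cheapest solution.

\begin{prop}
\label{propD}
For all large $N$ there are equilibria with $\pi^N\to\de_{y_D}$ and $\mu^N\to\mu_D$.
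\end{prop}

\begin{proof}
As $G(y_D)<0$, we can fix $\de>0$ such that $y_D+2\de<y_*$ and the number $g=1/(q+\be(y_D+2\de))$ exceeds $\theta$ on
$[y_D-\de,y_D+\de]$. Take a strategy with $a_n=\al_n$ on this interval and with \eqref{eqBR} elsewhere.
It is an equilibrium if $h_n>\theta_n$ on the interval. Let $n_0,n_1,n_2$ be the integer parts of
$N(y_D+\de/2)$, $N(y_D+\de)$, $N(y_D+2\de)$.

The stationary law conditioned on $n\le n_1$ concentrates at $y_D$, and $\pi_n$ decreases geometrically on $[n_0,n_1]$.
Proposition \ref{propp} gives $J_{n_1}\le CN\pi_{n_1}$, and hence $\mu\le\mu_D+o(1)$.
For $m>n_1$ and $z=y_{n_1}$, the monotonicity of $H_S$ gives $\ell_m\ge\mu^\circ(z)-h^\circ(z)f_m$.
Also $\sum_{m>n_1}\pi_mf_m\le0$ by \eqref{eqparts}. Therefore
\begin{equation}
\label{eqtail}
CN\pi_{n_1}\ge J_{n_1}=\sum_{m>n_1}\pi_m(\ell_m-\mu)\ge c\sum_{m>n_1}\pi_m .
\end{equation}
It follows that $\pi^N\to\de_{y_D}$ and $\mu^N\to\mu_D$.
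Use $J_n\ge-2\sum_{m\le n}\pi_m$ for $y_n\le y_D$, and $J_n\ge J_{n_1}-2\sum_{n<m\le n_1}\pi_m$ for $y_n>y_D$.
By \eqref{eqgauss}, $p_n\ge-CN^{-1/2}$ on the prescribed interval.

It remains to bound $\eta$ from below. Let $\psi$ vanish for $n\le n_0$, satisfy $L'\psi=0$ for $n_0<n<n_2$, and equal $1$ at $n_2$.
Its increments are comparable to $\pi_n^{-1}/\sum_{n_0\le m<n_2}\pi_m^{-1}$.
By \eqref{eqtail} and the Cauchy--Schwarz inequality, the sum is at least $cN/\pi_{n_1}$.
So $\psi_{n_1+1}\le C/N$ and $L'\psi_{n_0}\le C\pi_{n_1}/\pi_{n_0}\to0$.
For $n\le n_2$ we have $G_n<0$, whence
\[
1-\ell^S_n=(q+a_n)\theta_n-G_n\ge\frac{q+a_n}{q+\be_n}\ge(q+a_n)g .
\]
The maximum principle for \eqref{eqeta} on $[1,n_2]$ now gives $\eta\ge g(1-\psi)-o(1)$.
By \eqref{eqrel}, $h_n\ge g-o(1)>\theta_n$ on the prescribed interval.
\end{proof}

We turn to the main construction.

\begin{prop}
\label{propmix}
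Assume \eqref{eqH} and let $\mu_0\in(\mu_*,\mu_U)$. For all large $N$ there are an equilibrium and an index $M<Ny_U$ such that
$\mu^N\to\mu_0$ and $y_M\to y_U$. Nobody defends for $y_M<y_n\le y_U+\de$, with a fixed $\de>0$.
For every $z\in(y_*,y_U)$ one has $f_n=O(N^{-1/2})$ and $p_n\ge c$, uniformly for $z\le y_n\le y_M$.
\end{prop}

\begin{proof}
Fix small $\de,\ep>0$ and put $n_+=\lfloor N(y_U+\de)\rfloor$. We look for a solution with
\[
h_n=\theta_n\ \ (n\le M),\qquad a_n=\be_n\ \ (M<n\le n_+),\qquad \eqref{eqBR}\ \text{ for } n>n_+ .
\]
At first $\mu\in[\mu_0-\ep,\mu_0+\ep]$ and the {\it tail} $(a_n)_{n>n_+}$ are free parameters. All estimates are uniform in them.
Write $P_U=P(y_U)>0$ and $\eta_U=1/(q+\be(y_U))=\theta(y_U)-P_U$.

\medskip
{\it Step 1. The choice of $M$.}
Let $\pi^*,\eta^*$ belong to the reference strategy with the given tail and with $a_n=\be_n$ for all $n\le n_+$. Put
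\[
T_n=\frac{\sum_{m>n}\pi^*_m}{(n+1)q\,\pi^*_{n+1}},\qquad\text{so that}\quad (n+1)qT_n=1+(N-1-n)a_{n+1}T_{n+1}.
\]
For the tail $a_n=\be_n$, let $M$ be the largest index with $T_M\ge\tau:=P_U/(\mu_U-\mu_0)$.
At a fixed distance to the left of $y_U$, $T_n$ is exponentially large. For each fixed $Q$, the weights $\pi^*_n$ are
comparable on $|n-Ny_U|\le Q\sqrt N$, so \eqref{eqgauss} gives $T_n=O(N^{-1/2})$ for $n\ge Ny_U-Q\sqrt N$. Hence
\[
y_M\to y_U,\qquad \Lambda_N:=\sqrt N(y_U-y_M)\to\infty .
\]
The recursion and $T_{M+1}<\tau$ show that $T_M\to\tau$. This remains true for every tail, with the same $M$, because the mass beyond $n_+$ is exponentially small.

We claim that
\begin{equation}
\label{eqetastar}
\begin{gathered}
\eta^*_M\to\eta_U,\qquad \Delta\eta^*_M=O(N^{-1/2}),\\
|\eta^*_n-\eta_U|\le C\de+o(1)\qquad(M\le n\le n_++1),
\end{gathered}
\end{equation}
with $C$ independent of $\de$. The bound on $\Delta\eta^*_M$ follows by summing \eqref{eqeta} against $\omega_n$ over $n\le M$ and
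using \eqref{eqgauss}. For the other two, note that $(q+a-L')(\eta^*-\eta_U)$ is $O(|y-y_U|)$ up to $n_+$ and is bounded beyond it. Let
\[
\chi(y)=\sqrt{(y-y_U)^2+1/N}+\de^{-3}(y-y_U-\de+\de^2)_+^2 .
\]
Then $L'\chi=f\chi'+o(1)$. Here $f\chi'\le0$ everywhere, and $f\chi'\le-c$ beyond $n_+$, where $f\le-c\de$ and $\chi'\ge2/\de$.
The maximum principle gives $|\eta^*-\eta_U|\le C\chi+o(1)$, which proves \eqref{eqetastar}.

\medskip
{\it Step 2. The solution to the right of $M$.}
Equations \eqref{eqeta}, \eqref{eqp} for $n>M$ are solved by
\[
p_n=\frac{\sum_{m>n}\pi^*_m(\ell_m-\mu)}{(n+1)q\,\pi^*_{n+1}},\qquad \eta_n=\eta^*_n+\xi u_n\qquad(n\ge M).
\]
Here $\xi$ is a number, and $u_n\in[0,1]$ solves the homogeneous version of \eqref{eqeta} for $n>M$ with $u_M=1$.
This defines $S_n,I_n$ for $n\ge M$, satisfying \eqref{eqS} for $n>M$ and \eqref{eqI} for $n\ge M$.
We have $p_M=\tau(\mu_U-\mu)+o(1)$ and $p_{n_+}=o(1)$. Choose $\xi$ so that $h_M=\theta_M$. By \eqref{eqrel},
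\begin{equation}
\label{eqxi}
\xi=\frac{\tau(\mu-\mu_0)+o(1)}{y_M+(1-y_{M+1})u_{M+1}},\qquad
s_M=\theta_M-\eta_{M+1},\qquad i_{M-1}=\theta_M-\eta_M .
\end{equation}
For small $\ep$ we thus have $|s_M-P_U|\le P_U/3$.

We also need the differences $g_n=u_n-u_{n+1}$ to satisfy
\begin{equation}
\label{eqg}
\sqrt N\,g_M\to\infty .
\end{equation}
They obey $(n-1)qg_{n-1}=(N-1-n)a_ng_n+(q+a_n)u_n$, so they are nonnegative. For $M<n\le M+\sqrt N$ this gives
\[
g_{n-1}\ge(1+c\Lambda_NN^{-1/2})g_n+cu_n/N .
\]
Suppose that $g_M\le QN^{-1/2}$ for a fixed $Q\ge1$. Since $g_n$ decreases in this range, $u_n\ge1/2$ for $n-M\le\sqrt N/(2Q)$.
Iterating the inequality over these $n$ gives $g_M\ge c\Lambda_NQ^{-2}N^{-1/2}$, which is impossible for large $N$. This proves \eqref{eqg}.

\medskip
{\it Step 3. The indifference equation.}
Put
\[
A=\mu-\be\theta,\qquad B=\mu-1+q\theta,\qquad e=-\theta'>0,
\]
so that $B-A=G$. Let $\hat e_n=-N\Delta\theta_n=e(y_n)+O(1/N)$.
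The unknowns are $w_n=Ni_n$ for $n<M$. The condition $h_n=\theta_n$, $n\le M$, gives $Ns_n=w_n+\hat e_n$ for $n<M$.
Define $w_M$ by the same formula, with $s_M$ taken from \eqref{eqxi}. The remaining equations of \eqref{eqS}, \eqref{eqI} are
\begin{align}
(1-y_{n+1})a_n(w_n+\hat e_n)&=A_n+qy_n(w_{n-1}+\hat e_{n-1}), && n\le M, \label{eqS1}\\
(1-y_{n+1})a_{n+1}w_n&=B_n+qy_nw_{n-1}, && n<M. \label{eqI1}
\end{align}
We use \eqref{eqS1} as the definition of $a_n$. Then \eqref{eqI1} becomes $D_n[w]=0$ for $0\le n<M$, where
\begin{align*}
D_n[w]={}&\frac{1-y_{n+1}}{1-y_{n+2}}\,w_n\big(A_{n+1}+qy_{n+1}(w_n+\hat e_n)\big)\\
&-(w_{n+1}+\hat e_{n+1})(B_n+qy_nw_{n-1}).
\end{align*}
For $w\ge0$, expanding the coefficients at $y=y_n$ gives
\begin{equation}
\label{eqexp}
\begin{aligned}
D_n[w]={}&\frac{qw_n^2}{N(1-y)}-Gw_n-eB-B\Delta w_n+qye\,\Delta w_{n-1}\\
&-qy(w_{n+1}w_{n-1}-w_n^2)+O\Big(\frac{1+w_{n-1}+w_n}{N}+\frac{w_n^2}{N^2}\Big).
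\end{aligned}
\end{equation}

As barriers we take the positive roots of $\Gamma w^2/N-Gw-K=0$, with constants $\Gamma,K>0$:
\[
w^{\Gamma,K}(y)=\frac{N(G+R)}{2\Gamma},\qquad R=\sqrt{G^2+4\Gamma K/N}.
\]
They satisfy $w\le NR/\Gamma$, $(\log w)'=G'/R$ and $|(\log w)''|\le C/R^2$. Between neighboring indices, $R$ and $w$ change by a factor $1+o(1)$.
Hence $|\Delta w_n|\le C/\Gamma$ and $|w_{n+1}w_{n-1}-w_n^2|\le C/\Gamma^2$, and \eqref{eqexp} gives
\[
D_n[w^{\Gamma,K}]=\Big(\frac{q}{1-y}-\Gamma\Big)\frac{w_n^2}{N}+K-eB+O(\Gamma^{-1}+\Gamma^{-2}+N^{-1}).
\]
The implied constant does not depend on $\Gamma,K$, once $N$ is large in terms of them.

The choice $\Gamma=q/2$ with a large $K$ gives a barrier $w^+$ with $D_n[w^+]>0$.
Next, $B\ge\mu-\mu_*$ on $[0,y_*]$, so $eB\ge2c_0>0$ on some $[0,z_0]$ with $z_0>y_*$.
The choice $K=c_0$ with a large $\Gamma$ gives a barrier $w^-\le w^+$ with $D_n[w^-]<0$.
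Indeed, on $[0,z_0]$ the term $K-eB$ outweighs the error, and beyond $z_0$ the first term is at most $-cN$.
We also take $\Gamma>2G(y_U)/P_U$. As $w^{\Gamma,K}_M/N\to G(y_U)/\Gamma$, we then have $w^-_M\le w_M\le w^+_M$.

Any $w$ between the barriers satisfies
\begin{equation}
\label{eqsize}
w_n\asymp\frac1{|G_n|+N^{-1/2}}\quad(y_n\le y_*),\qquad w_n\asymp N(G_n+N^{-1/2})\quad(y_n\ge y_*).
\end{equation}
For such $w$ both factors in the last term of $D_n$ are positive. So $D_n[w]$ is nonincreasing in $w_{n-1}$ and $w_{n+1}$.

A solution between the barriers obeys the gradient estimate
\begin{equation}
\label{eqgrad}
|\log(w_n/w_{n-1})|\le Cw_n^{-1/2},\qquad y_*/2\le y_n\le y_M .
\end{equation}
To see this, let $j=\lceil\sqrt{w_n}\rceil\le C\sqrt N$. By \eqref{eqsize}, $\log w$ has bounded oscillation on $[n-j,n]$,
so one of its increments there is $O(1/j)$. Dividing \eqref{eqexp} by $qyw^2$ shows that its second differences
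there are $O(1/w_n)$. So the last increment is $O(1/j+j/w_n)$.

\medskip
{\it Step 4. Matching.}
The two partial solutions share the values $S_M,S_{M+1},I_M,I_{M+1}$, and they already have the same $h_M$ and $s_M$.
They fit together if they also have the same $i_{M-1}$, that is, if
\[
X:=w_{M-1}/N-\theta_M+\eta_M=0 .
\]
Consider the product of the intervals $[w^-_n,w^+_n]$ for $n<M$, the interval of $\mu$, and the set of tails.
Map $w_n$ to $w_n-D_n[w]$ and $\mu$ to $\mu-X$, each projected back to its interval.
Map the tail to the set of choices satisfying \eqref{eqBR} for the $h_n$ of Step 2. Kakutani's theorem gives a fixed point.

If $D_n[w]>0$ at this point, then $w_n=w^-_n$, and monotonicity gives the contradiction $D_n[w]\le D_n[w^-]<0$.
The case $D_n[w]<0$ is excluded in the same way by $w^+$. So $D_n[w]=0$ for all $n<M$.
Now \eqref{eqgrad}, \eqref{eqxi} and \eqref{eqetastar} give
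\[
X=\eta_M-\eta_{M+1}+O(N^{-1/2})=\xi g_M+O(N^{-1/2}).
\]
If $X>0$, then $\mu=\mu_0-\ep$ and $\xi\le-c$, so that $X<0$ by \eqref{eqg}. The case $X<0$ is excluded likewise.
Thus $X=0$. By \eqref{eqg} and \eqref{eqxi}, it follows that $\xi\to0$ and $\mu\to\mu_0$.

\medskip
{\it Step 5. The rates $a_n$, $n\le M$, are admissible.}
We must show that $f_D(y_n)\le f_n\le f_U(y_n)$. By \eqref{eqS1} and \eqref{eqsize}, the $a_n$ are bounded.
By \eqref{eqS1} and \eqref{eqgrad}, $f_n=O(w_n^{-1/2})$ for $y_n\ge y_*/2$.
Hence $|f_n|\le C\sqrt{\de'}$ for $|y_n-y_*|\le\de'$. This suffices for a small fixed $\de'$, since $f_D(y_*)<0<f_U(y_*)$.
For $y_*+\de'\le y_n\le y_M$ we have $f_n=O(N^{-1/2})$, whereas $f_D\le-c$ and $f_U\ge c\Lambda_NN^{-1/2}$.

For the remaining indices, subtract \eqref{eqS1} from \eqref{eqI1}:
\[
f_{n+1}w_n-f_n(w_n+\hat e_n)=G_n+O(w_n/N).
\]
As $G=-ev$, this implies
\[
|f_n-v_n|\le\frac{w_n}{w_n+\hat e_n}\,|f_{n+1}-v_{n+1}|+\frac CN .
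\]
On $[0,y_*-\de'/2]$ the $w_n$ are bounded, so the factor stays away from $1$.
Thus $f_n-v_n\to0$ uniformly on $[0,y_*-\de']$, and \eqref{eqH} applies.

\medskip
{\it Step 6. The choice $U$ is optimal for $M<n\le n_+$.}
We have $h_M=\theta_M$. For small $\de$, \eqref{eqrel} and \eqref{eqetastar} give $h_{n_+}\le\eta_U+C\de+o(1)<\theta_{n_+}$.
Suppose that $h-\theta$ has a positive maximum over $[M,n_+]$, attained at an interior index $n$. Subtracting \eqref{eqS} from \eqref{eqI}, we get
\begin{align*}
0={}&1-(q+\be_n)h_n+(1-y_{n+1})\be_U(h_n-\eta_{n+1})\\
&+(N-1-n)\be_{n+1}\Delta h_n-nq\,\Delta h_{n-1}.
\end{align*}
At the maximum, the second line is at most $\theta'f_U+o(1)\le C\de+o(1)$.
Using \eqref{eqetastar}, $\xi\to0$ and $f_U'=(1-y)\be_U-\be-q$, we obtain
\[
0\le(f_U'(y_n)+o(1))(h_n-\eta_U)+C\de+o(1).
\]
But $f_U'(y_U)<0$ and $h_n-\eta_U>\theta_n-\eta_U\ge P_U-C\de$, with $C$ independent of $\de$. This is a contradiction for small $\de$.

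So \eqref{eqS}, \eqref{eqI} and \eqref{eqBR} hold for all $n$, and we have an equilibrium with $\mu^N=\mu$.
The stated bounds on $f_n$ and $p_n$ follow from Step 5, \eqref{eqsize} and \eqref{eqrel}.
\end{proof}

\section{Limits of the Nash equilibria}
\label{secmain}

We can now compare the $N$-player game with the stationary MFG. Proposition \ref{propgap} and compactness give the general conclusion.

\begin{theorem}
\label{thgen}
Consider the model of Section \ref{secmodel} with any number of regimes, and let $(\pi,\mu)$ be a Nash limit.

(1) The law $\pi$ is carried by the convex hull of $\EE$. On each gap it vanishes or has a positive density.

(2) If $\EE$ is finite and $\pi(\EE)=1$, then $(\pi,\mu)=(\de_y,\mu^\circ(y))$ for a single $y\in\EE$.

(3) If $\EE=\{y\}$, then $\pi^N\to\de_y$ and $\mu^N\to\mu^\circ(y)$ for every sequence of equilibria.
\end{theorem}

By (2), a nontrivial lottery over finitely many stationary solutions is never a limit.
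Statement (3) covers the range $G(y_U)<0<G(y_D)$ of the basic model, where \cite{KB} finds no pure solution.
There all equilibria concentrate at the mixed one.

Propositions \ref{propbi} and \ref{propD} give the following.

\begin{theorem}
\label{thbi}
In the basic model under \eqref{eqbi}, every Nash limit is of one of two kinds:

(1) $(\de_{y_D},\mu_D)$, $(\de_{y_*},\mu_*)$ or $(\de_{y_U},\mu_U)$;

(2) $\mu_*<\mu<\mu_U$, and $\pi$ is the sum of a positive atom at $y_U$ and of a positive density on $(y_*,y_U)$
that satisfies \eqref{eqJlim}, \eqref{eqdens}.

The pair $(\de_{y_D},\mu_D)$ is always a Nash limit.
\end{theorem}

For $\mu\in(\mu_*,\mu_U)$ introduce the exponents
\[
\gamma_0=\frac{\mu-\bar\ell(0)}{G(0)},\qquad \gamma_1=\frac{\bar\ell(1)-\mu}{G(1)},\qquad
\gamma=\frac{\mu-\mu_*}{y_*(1-y_*)G'(y_*)}>0 .
\]
On $(y_*,y_U]$ put
\[
J_\mu(y)=C_\mu\,y^{\gamma_0}(1-y)^{\gamma_1}(y-y_*)^{\gamma},\qquad \rho_\mu(y)=\frac{J_\mu(y)}{y(1-y)G(y)},
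\]
and choose $C_\mu$ so that
\[
\pi_\mu=\rho_\mu(y)\mathbf 1_{(y_*,y_U)}\,dy+\frac{J_\mu(y_U)}{\mu_U-\mu}\,\de_{y_U}
\]
is a probability measure. Our main result is the following.

\begin{theorem}
\label{thmain}
In the basic model, let \eqref{eqbi} and \eqref{eqH} hold.

(1) For every $\mu\in(\mu_*,\mu_U)$ and all large $N$ there are equilibria with $\mu^N\to\mu$ and $\pi^N\to\pi_\mu$.

(2) The set of costs of Nash limits is exactly $\{\mu_D\}\cup[\mu_*,\mu_U]$. All three stationary MFG solutions are Nash limits.

(3) The equilibria in (1) can be chosen so that, in the stationary regime, the finite-dimensional distributions of $Y^N(Nt)$
converge to those of the stationary diffusion with speed measure $\pi_\mu$ and scale function $\sigma$, where $\sigma'=1/(qy\rho_\mu)$.
This diffusion has the generator
\[
g\mapsto\rho_\mu^{-1}\,(qy\rho_\mu\,g')'
\]
on $(y_*,y_U)$ and a sticky reflecting boundary at $y_U$.
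\end{theorem}

\begin{proof}
(1) Take the equilibria of Proposition \ref{propmix}. By Proposition \ref{propbi}, each of their limit points is of the second kind.
On $(y_*,y_U)$ the limiting vector of Section \ref{secdist} has $f=0$, that is, $a=\bar a\in(\al,\be)$. So $p=P$ by \eqref{eqthreshold}.
Now \eqref{eqlim4} and \eqref{eqJlim} give
\[
J=qyP\rho=y(1-y)G\rho,\qquad \frac{J'}{J}=\frac{\mu-\bar\ell}{y(1-y)G}.
\]
The last function is rational and vanishes at infinity. It has at most simple poles at $0,1,y_*$, with the residues
$\gamma_0,\gamma_1,\gamma$, and no other poles. With the atom given by Proposition \ref{propbi}, this identifies the limit as $\pi_\mu$.

(2) Theorem \ref{thbi} excludes all other costs and provides $\mu_D$. The costs $\mu_*$ and $\mu_U$ follow from (1) by a diagonal choice.
By Theorem \ref{thbi}, the corresponding laws are $\de_{y_*}$ and $\de_{y_U}$.

(3) We follow the time change method of Stone \cite{St}. The chain $Y^N(Nt)$ has the speed measure $\pi^N$ and a scale function $\sigma^N$ with
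\[
\Delta\sigma^N_n=\frac1{N\pi_n(N-n)a_n}=\frac{p_n}{NJ_n}.
\]
Normalize $\sigma^N$ and $\sigma$ to vanish at a point $z\in(y_*,y_U)$. On compact subsets of $(y_*,y_U)$ we have $J_n-J_\mu(y_n)\to0$ uniformly,
and hence $\pi_n\ge c/N$. By (1), $p_n-P(y_n)\to0$ in probability there, and so also in Lebesgue measure.
Thus $\sigma^N\to\sigma$ locally uniformly.

The bound $\pi_n\ge c/N$ extends up to $y_U$. For $z\le y_n\le y_M$ we have $c\le p_n\le C$, so
$\pi_n\asymp J_n/N$ and $|J_n-J_{n-1}|\le CJ_n/N$, which gives $J_n\ge c$.
For $M\le n\le Ny_U+Q\sqrt N$ we have $\pi_n\ge c_Q\pi_M$, as nobody defends beyond $M$ in this range.
The mass further to the right is small for large $Q$, by \eqref{eqgauss}.
Consequently $\sigma^N(Y^N)-\sigma(\min(Y^N,y_U))\to0$ in probability, and the images $m_N$ of $\pi^N$ under $\sigma^N$ converge weakly to the image $m$ of $\pi_\mu$ under $\sigma$.

The process $\sigma^N(Y^N(Nt))$ is a Brownian motion with the generator $d^2/dx^2$, time-changed by the inverse of
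$s\mapsto\int l_s^x\,m_N(dx)$, where $l^x_s$ is its occupation density. The limiting diffusion in its natural scale is obtained in the same way from $m$.
Use the same Brownian increments for all $N$, with initial points that converge almost surely.
As $l^x_s$ is continuous and compactly supported in $x$, the clocks converge.
Their inverses therefore converge almost surely at each $t$ outside a countable set.
This gives the convergence of the finite-dimensional distributions at such times. It extends to all times, because reversibility gives
\begin{equation}
\label{eqfrozen}
\E|Y^N(t)-Y^N(0)|^2\le-2t\langle yLy\rangle\le Ct/N .
\end{equation}
\end{proof}

\begin{remark}
By \eqref{eqfrozen}, on bounded time intervals the stationary population is frozen, in the limit, at a random level with the law $\pi_\mu$.
With positive probability this level lies in $(y_*,y_U)$. There the defense is strictly suboptimal for a negligible player,
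yet the susceptible buy it with the probability $(\be-\bar a)/(\be-\al)>0$. So the limit is not a mixture of MFG solutions.
This does not conflict with the finite horizon theory, since the relative values vary by amounts of order $N$ and are not bounded terminal costs.
\end{remark}

For the parameters of Remark \ref{remex}, the limiting costs form the set
$\{17/30\}\cup[3/5,(\sqrt5-1)/2]$, and $\gamma=35(\mu-3/5)$.

\section{Discussion}

In this game, the stationary MFG predicts the long-run behavior of rational owners whenever it has a single solution.
When it has several, it can miss a continuum of outcomes. The quantity that it omits is $p$, the effect of a player on her own
future through the population. In the basic model, \eqref{eqthreshold} shows that a level of infection between $y_*$ and $y_U$ is held in place
when $p$ balances the missing incentive $P$.

Several questions remain. We have not determined which limits other than $\de_{y_D}$ occur when \eqref{eqH} fails.
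Under \eqref{eqH} the set of limiting costs is known exactly, but the possible densities are known only within the bounds \eqref{eqdens}.
The equilibria of Theorem \ref{thmain} use mixed choices, and it is natural to ask whether pure strategies that
oscillate in $n$ produce other densities. The time scale of the diffusion suggests that discount rates of order $1/N$ are critical for the effect.

Finally, our proofs use the reversibility of birth and death chains. They do not cover the four-state model with a finite execution
rate $\lambda$. Do its equilibria also have diffusive limits, and what is the dimension of the set on which the population then moves?

\begin{thebibliography}{99}

\bibitem{ABC} A. Arapostathis, A. Biswas and J. Carroll. On solutions of mean field games with ergodic cost.
J. Math. Pures Appl. 107 (2017), 205--251.

\bibitem{BC} E. Bayraktar and A. Cohen. Analysis of a finite state many player game using its master equation.
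SIAM J. Control Optim. 56 (2018), 3538--3568.

\bibitem{BZ} E. Bayraktar and X. Zhang. On non-uniqueness in mean field games. arXiv:1908.06207.

\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions.
The Master Equation and the Convergence Problem in Mean Field Games. Princeton University Press, 2019.

\bibitem{CR} P. Cardaliaguet and C. Rainer. An example of multiple mean field limits in ergodic differential games. arXiv:1907.09785.

\bibitem{CD} R. Carmona and F. Delarue. Probabilistic Theory of Mean Field Games with Applications I. Springer, 2018.

\bibitem{CDFP} A. Cecchin, P. Dai Pra, M. Fischer and G. Pelino.
On the convergence problem in mean field games: a two state model without uniqueness. arXiv:1810.05492.

\bibitem{CP} A. Cecchin and G. Pelino. Convergence, fluctuations and large deviations for finite state mean field games
via the master equation. Stochastic Process. Appl. 129 (2019), 4510--4555.

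\bibitem{CZ} A. Cohen and E. Zell. Asymptotic Nash equilibria of finite-state ergodic Markovian mean field games. arXiv:2404.11695.

\bibitem{DGG} J. Doncel, N. Gast and B. Gaujal. Discrete mean field games: existence of equilibria and convergence. arXiv:1909.01209.

\bibitem{Fe} E. Feleqi. The derivation of ergodic mean field game equations for several populations of players.
Dyn. Games Appl. 3 (2013), 523--536.

\bibitem{GMS} D. Gomes, J. Mohr and R. Souza. Continuous time finite state mean field games. Appl. Math. Optim. 68 (2013), 99--143.

\bibitem{GH} X. Guo and O. Hern\'andez-Lerma. Continuous-Time Markov Decision Processes. Springer, 2009.

\bibitem{HL} B. Hajek and M. Livesay. On non-unique solutions in mean field games. arXiv:1903.05788.

\bibitem{HMC} M. Huang, R. Malham\'e and P. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems
and the Nash certainty equivalence principle. Commun. Inf. Syst. 6 (2006), 221--252.

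\bibitem{KB} V. N. Kolokoltsov and A. Bensoussan. Mean-field-game model for botnet defense in cyber-security.
Appl. Math. Optim. 74 (2016), 669--692.

\bibitem{KM} V. N. Kolokoltsov and O. A. Malafeyev. Corruption and botnet defense: a mean field game approach.
Int. J. Game Theory 47 (2018), 977--999.

\bibitem{La} D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit.
Ann. Appl. Probab. 30 (2020), 1693--1761.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. Jpn. J. Math. 2 (2007), 229--260.

\bibitem{Ne} B. A. Neumann. A myopic adjustment process for mean field games with finite state and action space. arXiv:2008.13420.

\bibitem{St} C. Stone. Limit theorems for random walks, birth and death processes, and diffusion processes.
Illinois J. Math. 7 (1963), 638--660.

\bibitem{TZ} L. Tangpi and K. Zhang. The convergence problem for ergodic mean field games. arXiv:2612.23040.

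\end{thebibliography}

\end{document}
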